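# How much can a guide tree shrink a phylogenetic confidence region?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized phylogenetic inference pulls a gene tree toward a guide tree, and its error bounds improve when the guide is accurate. A confidence region can use this improvement only if the sequences themselves confirm the guide. We determine the cost of that confirmation in the Billera–Holmes–Vogtmann (BHV) distance, for every symmetric substitution model and every resolved guide with branch lengths in a fixed interval $[f,g]$. Let $s_v$ be the advantage over guessing with which the state at vertex $v$ can be reconstructed from its descendants. Confirming the guide to within $\varepsilon$, against all trees, takes on the order of $\varepsilon^{-2}(\sum_v s_v^{-8})^{1/2}$ sites. For sequences of polynomial length we also find the optimal radius of a confidence ball at every level of accuracy of the guide. Under the Jukes–Cantor model these results give two phase transitions, at $5/4$ and $3/2$ times the Kesten–Stigum branch length. Below the first, a correct guide divides the worst-case sequence length by $\sqrt n$, where $n$ is the number of taxa. Above the second, it saves only a constant factor.

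## 1. Introduction

A single gene often carries too little signal to determine its own history, so it is common to borrow strength from a species tree. Dinh, Ho, Suchard and Matsen (2016) analyze this practice by penalizing the likelihood with the squared BHV distance to a guide tree $x^\circ$. They prove consistency for an arbitrary guide, bound the error, and propose using the bound as a conservative confidence region.

Their bound decreases as the guide approaches the true tree. That distance is unknown, however, and a confidence region must remain valid when the guide is wrong. We therefore ask how many sites are needed to confirm that a guide is accurate, and how much smaller a valid confidence region can then be.

For a Gaussian mean in dimension $n$, a correct guess reduces the squared radius of a confidence ball by a factor of order $\sqrt n$ (Li, 1989; Baraud, 2004; Robins and van der Vaart, 2006). This does not settle the phylogenetic problem. About half of the variables are hidden, the alternatives range over all topologies, and the information about an edge depends on its position in the tree. Indeed, Steel, Székely and Mossel (2009) show that testing a topology under a finite-state model requires on the order of $\log n$ sites, which matches the cost of reconstruction when branches are short.

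We show that the answer is governed by two numbers,
$$N_1=\sum_v s_v^{-4},\qquad N_2=\Big(\sum_v s_v^{-8}\Big)^{1/2},$$
where $s_v$ measures the accuracy of ancestral reconstruction at $v$. Confirming a guide to within $\varepsilon$ takes on the order of $N_2/\varepsilon^2$ sites (Theorem 5.1). When the number $k$ of sites exceeds a fixed power of $n$, the optimal squared radius of a confidence ball at the true tree $x$ has order
$$\frac{N_2}{k}+\min\Big\{d(x,x^\circ)^2,\frac{N_1}{k}\Big\}$$
(Theorem 5.2). Both results hold tree by tree, and the upper and lower bounds differ only by constants.

For the Jukes–Cantor model we compute the largest possible orders of $N_1$ and $N_2$ (Theorem 6.1). Write $g_{\rm KS}$ for the Kesten–Stigum branch length and $\gamma=g/g_{\rm KS}-1$.

| Longest branch $g$ | Correct guide ($N_2$) | No guide ($N_1$) |
|---|---|---|
| $g<\frac54g_{\rm KS}$ | $\sqrt n$ | $n$ |
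| $\frac54g_{\rm KS}<g<\frac32g_{\rm KS}$ | $n^{2\gamma}$ | $n$ |
| $g>\frac32g_{\rm KS}$ | $n^{2\gamma}$ | $n^{2\gamma}$ |

Neither order changes at $g_{\rm KS}$, the threshold familiar from topology recovery.

Section 2 sets up the problem. Sections 3 and 4 study ancestral reconstructions and their correlations. Section 5 derives the optimal tests and confidence balls, and Section 6 treats the Jukes–Cantor model. Section 7 compares the results with earlier work.

## 2. Mathematical framework

### 2.1. Tree space and the substitution model

Let $\mathcal T$ be the BHV space of trees on taxa $1,\dots,n$, where $n\ge4$ (Billera, Holmes and Vogtmann, 2001). Pendant edges are included, and all nonnegative lengths are allowed. We write $q(x)$ for the vector of branch lengths of $x$, and $\ell_x(u,w)$ for the length of the path between two points of $x$.

For $0<f\le g$, let $\mathcal T_{f,g}$ be the set of binary trees with all lengths in $[f,g]$. The BHV distance $d$ is Euclidean within each closed orthant. It also dominates the branch-score distance (Amenta et al., 2007). Hence $d(x,y)\ge f$ if $x\in\mathcal T_{f,g}$ and $y$ lies outside the closed orthant of $x$.

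We use the stationary $r$-state symmetric model. Along a segment of length $t$, the state is kept with probability $e^{-t}$ and is otherwise replaced by a uniform state. In these units $g_{\rm KS}=\frac12\log2$. The Jukes–Cantor model is the case $r=4$. The leaf states $Y$ at one site have law $P_x$, and we observe $k$ independent sites.

Identify the states with unit vectors $\mathbf e_1,\dots,\mathbf e_r$ forming a regular simplex centered at the origin of $\mathbb R^{r-1}$. The state $\sigma_u$ at a point $u$ then satisfies $\mathbb E_x[\sigma_u\mid\sigma_w]=e^{-\ell_x(u,w)}\sigma_w$. If $x$ and $y$ have the same topology, coupling edge by edge gives
$$|\mathbb E_xF-\mathbb E_yF|\le2\|q(x)-q(y)\|_1\tag{2.1}$$
for every function $F$ of the vertex states with $|F|\le1$.

Throughout, $c$ and $C$ are positive constants depending only on $r,f,g$, as are the constants implicit in $O(\cdot)$ and $\asymp$. We put $\varepsilon_0=\min\{f/4,1\}$.

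### 2.2. Ancestral reconstruction

Root a binary tree at the midpoint of the pendant edge of taxon $n$. The root is not counted among the $2n-2$ vertices. Let $L(v)$ be the clade of taxa below a vertex $v$, and let $Y_v$ be their states. Define
$$m_v=\mathbb E[\sigma_v\mid Y_v],\qquad I_v=\mathbb E|m_v|^2,\qquad s_v=\mathbb E\max_i\langle m_v,\mathbf e_i\rangle .$$
The posterior probability of $\mathbf e_i$ is $(1+(r-1)\langle m_v,\mathbf e_i\rangle)/r$. Thus the best guess of $\sigma_v$ is correct with probability $(1+(r-1)s_v)/r$. At a leaf, $s_v=I_v=1$. We define $N_1(x)$ and $N_2(x)$ by the formulas of Section 1.

Equivalently, $s_v$ is the maximum of $\mathbb E\langle Z,\sigma_v\rangle$ over functions $Z$ of $Y_v$ with values in the simplex. On $\mathcal T_{f/2,2g}$ it follows that
$$s_v\ge cs_u\ \text{ for each child }u\text{ of }v,\qquad s_v\ge n^{-C},\tag{2.2}$$
the latter because some leaf lies at most $\log_2n$ edges below $v$. By (2.1), trees with the same topology satisfy
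$$|s_v(x)-s_v(y)|\le2\|q(x)-q(y)\|_1.\tag{2.3}$$

Let $\xi_v$ be the orbit of $Y_v$ under permutations of the states. The invariance of the model under these permutations has two consequences.

**(S1)** The orbit $\xi_v$ is independent of the collection consisting of $\sigma_v$ and all states outside the subtree below $v$. In particular, disjoint clades have independent orbits.

**(S2)** Let $Z$ be an equivariant $\mathbb R^{r-1}$-valued function of the leaf states. At every point $u$ of every tree, $\mathbb E[Z\mid\sigma_u]=z\sigma_u$, where $z=\mathbb E\langle Z,\sigma_u\rangle$. The same holds conditionally on any invariant statistic.

### 2.3. Tests and confidence balls

Let $k^*(x^\circ,\varepsilon)$ be the least $k$ for which some test accepts with probability at least $0.95$ under $x^\circ$, and rejects with probability at least $0.95$ under every $x\in\mathcal T$ with $d(x,x^\circ)\ge\varepsilon$.

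A confidence ball consists of a center $\hat x$ and a radius $R\in[0,\infty]$ computed from the data. It is *honest* if
$$\mathbb P_x\big(d(x,\hat x)\le R\big)\ge0.95\qquad\text{for all }x\in\mathcal T.$$
Neither definition restricts the topology or the branch lengths of $x$.

## 3. Properties of ancestral reconstruction

We first record two standard entropy inequalities. Fix an integer $p\ge2$ such that $\frac p{p-1}e^{-f/4}\le1$.

**Lemma 3.1.**

(i) *For laws $\mu,\nu',\nu$ on a finite set, with $\nu'$ and $\nu$ positive,*
$$\mathrm{KL}(\mu,\nu)\le\tfrac p{p-1}\mathrm{KL}(\mu,\nu')+\tfrac1{p-1}\log\mathbb E_\nu(\nu'/\nu)^p.$$

(ii) *Let the kernel $\mathsf K$ keep each coordinate independently with probability $\theta$ and otherwise resample it uniformly. If $\nu$ is a product law, then $\mathrm{KL}(\mu\mathsf K,\nu\mathsf K)\le\theta\,\mathrm{KL}(\mu,\nu)$ for every $\mu$.*

*Proof.* For (i), write $\mathrm{KL}(\mu,\nu)=\mathrm{KL}(\mu,\nu')+\mathbb E_\mu\log(\nu'/\nu)$. Then apply $\mathbb E_\mu h\le\mathrm{KL}(\mu,\nu')+\log\mathbb E_{\nu'}e^h$ with $h=(p-1)\log(\nu'/\nu)$.

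For (ii), let $S$ be the set of kept coordinates. By convexity the left side is at most the average of $\mathrm{KL}(\mu_S,\nu_S)$. By the chain rule and convexity,
$$\mathrm{KL}(\mu_S,\nu_S)\le\sum_{j\in S}\mathbb E_\mu\mathrm{KL}(\mu_{j\mid1,\dots,j-1},\nu_j).$$
The right side has average $\theta\,\mathrm{KL}(\mu,\nu)$. ∎

Our upper bounds involve $s_v$ and our lower bounds involve $I_v$. The next lemma makes them match. Moment recursions of this kind are familiar in the reconstruction problem (Evans et al., 2000; Sly, 2011).

**Lemma 3.2.** *On $\mathcal T_{f/2,2g}$ we have $s_v^2\le I_v\le Cs_v^2$. Moreover, if $v$ has children $u,w$, and $\alpha=e^{-2\ell(v,u)}I_u$ and $\beta=e^{-2\ell(v,w)}I_w$, then*
$$|I_v-\alpha-\beta|\le C_0\alpha\beta,\qquad I_v\ge\frac{\alpha+\beta}{1+\alpha+\beta}.\tag{3.1}$$

*Proof.* Put $a=\mathbb E[\sigma_v\mid Y_u]$ and $b=\mathbb E[\sigma_v\mid Y_w]$, so that $\mathbb E|a|^2=\alpha$ and $\mathbb E|b|^2=\beta$. We have $\mathbb E\langle a+b,m_v\rangle=\alpha+\beta$, and (S2) gives $\mathbb E|a+b|^2=\alpha+\beta+2\alpha\beta$. The Cauchy–Schwarz inequality yields the second part of (3.1).

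The law of $(Y_u,Y_w)$ has density $D=1+(r-1)\langle a,b\rangle$ with respect to the product of its marginals. By Bayes' rule,
$$m_v=\frac1{rD}\sum_i\big(1+(r-1)\langle a,\mathbf e_i\rangle\big)\big(1+(r-1)\langle b,\mathbf e_i\rangle\big)\mathbf e_i.$$
Both $a$ and $b$ lie in the simplex scaled by $e^{-f/2}$, where $D\ge c$. For $j=2,4$, the function $G(a,b)=D|m_v|^j$ is therefore smooth on this domain, with $G(a,0)=|a|^j$ and $G(0,b)=|b|^j$.

Under the product law $\mathbb E_\otimes$, the vectors $a,b$ are independent and centered. Taylor's formula in each variable gives
$$\mathbb E_\otimes\big[G(a,b)-G(a,0)-G(0,b)\big]=\mathbb E_\otimes\int_0^1\!\!\int_0^1(1-s)(1-t)\,\partial_s^2\partial_t^2G(sa,tb)\,ds\,dt.$$
The integrand is $O(|a|^2|b|^2)$, so
$$\big|\,\mathbb E|m_v|^j-\mathbb E|a|^j-\mathbb E|b|^j\big|\le C_0\alpha\beta\qquad(j=2,4).\tag{3.2}$$
This proves the first part of (3.1).

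We now show by induction that $\mathbb E|m_v|^4\le KI_v^2$, where $K=2C_0+1$. This is clear at leaves. If $\alpha+\beta\le1/(2C_0)$, then (3.1) gives $I_v^2\ge\alpha^2+\beta^2+\alpha\beta$, and (3.2) gives
$$\mathbb E|m_v|^4\le K\alpha^2+K\beta^2+C_0\alpha\beta\le KI_v^2.$$
Otherwise $I_v\ge1/K$ by (3.1), and $\mathbb E|m_v|^4\le I_v\le KI_v^2$.

Hölder's inequality now gives $I_v\le K(\mathbb E|m_v|)^2$. The lemma follows because $c|m|\le\max_i\langle m,\mathbf e_i\rangle\le|m|$. ∎

Next we bound the total effect of reconstructing with the wrong branch lengths. Superscripts indicate the tree used to compute a posterior.

**Lemma 3.3 (Stability).** *If $x,y\in\mathcal T_{f/2,2g}$ have the same topology, then*
$$\sum_v\mathbb E_x|m_v^x-m_v^y|^2\le C\,d(x,y)^2.$$

*Proof.* Write $\mathcal D(\cdot)$ for the KL divergence between the laws of the listed variables under $x$ and $y$. The expected divergence between the two posteriors of $\sigma_v$ is
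$$F_v=\mathcal D(Y_v,\sigma_v)-\mathcal D(Y_v).$$
It is finite, and it vanishes at leaves.

Let $v$ have children $u,w$. Conditional independence gives $\mathcal D(Y_v,\sigma_v)=\mathcal D(Y_u,\sigma_v)+\mathcal D(Y_w,\sigma_v)$. Both laws are uniform on each orbit, so (S1) gives
$$\mathcal D(Y_v)\ge\mathcal D(\xi_u,\xi_w)=\mathcal D(Y_u)+\mathcal D(Y_w).$$
Hence $F_v\le F_u'+F_w'$, where $F_u'$ is the expected divergence between the posteriors of $\sigma_v$ given $Y_u$ alone.

These posteriors are obtained by passing the posteriors of $\sigma_u$ through the edge $vu$. Apply Lemma 3.1(i), taking for $\nu'$ the $y$-posterior passed through the edge of $x$. Then $\nu'/\nu$ has mean one under $\nu$ and equals $1+O(|\ell_x(v,u)-\ell_y(v,u)|)$. With Lemma 3.1(ii) we obtain
$$F_u'\le e^{-f/4}F_u+C\big(\ell_x(v,u)-\ell_y(v,u)\big)^2.$$
Summing over vertices gives $(1-e^{-f/4})\sum_vF_v\le Cd(x,y)^2$. Pinsker's inequality finishes the proof. ∎

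## 4. Properties of local correlations

Fix a reference tree $y\in\mathcal T_{f,g}$. Let $\mathcal P$ be the set of pairs of its vertices that have disjoint clades and are at most six edges apart. Each vertex belongs to a bounded number of these pairs.

For each $v$, let $Z_v$ be an equivariant function of $Y_v$ with values in the simplex. We require $\mathbb E_y\langle Z_v,\sigma_v\rangle>0$, and $Z_v=\sigma_v$ at leaves. For any $x\in\mathcal T$, define
$$M_{uw}(x)=\mathbb E_x\langle Z_u,Z_w\rangle,\qquad\Delta(x)=\max_{\{u,w\}\in\mathcal P}\Big|\frac{M_{uw}(x)}{M_{uw}(y)}-1\Big|.$$
As in Mossel (2004) and Roch and Sly (2017), we use correlations between reconstructed states to detect changes in the tree.

We need a version of the four-point calculation. Suppose that numbers $\lambda_{uw}$, indexed by $\mathcal P$, have the form
$$\lambda_{uw}=\zeta_u+\zeta_w-\delta_{uw}.\tag{4.1}$$
Here $\zeta$ vanishes at leaves, and $\delta_{uw}$ is the sum of an edge vector $\delta$ along the path from $u$ to $w$. If $v$ has children $v_1,v_2$ and sibling $v'$, then
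$$\begin{aligned}
\zeta_v&=\lambda_{vv'}-\tfrac12(\lambda_{v_1v'}+\lambda_{v_2v'}-\lambda_{v_1v_2}),\\
\delta_{vv_1}&=\tfrac12(\delta_{v_1v_2}+\delta_{v_1v'}-\delta_{v_2v'}).
\end{aligned}\tag{4.2}$$
The first identity recovers $\zeta$. Then (4.1) recovers $\delta_{uw}$ on $\mathcal P$, which includes the edge containing the root, and the second identity recovers every other edge.

Thus $\delta=\Gamma\lambda$ for a matrix $\Gamma$ that depends only on the topology. Its entries are bounded, and each row and column has a bounded number of nonzero entries. In particular $\|\Gamma\|_{\rm op}\le C$.

**Lemma 4.1 (Rigidity).** *There is a constant $\eta_0\in(0,1/2]$ with the following property. If $x\in\mathcal T$ and $\Delta(x)\le\eta\le\eta_0$, then $x$ has the topology of $y$, belongs to $\mathcal T_{f/2,2g}$, and satisfies*
$$\|q(x)-q(y)\|_\infty\le18\eta\le1,\qquad z_v(x):=\mathbb E_x\langle Z_v,\sigma_v\rangle>0\ \text{ for all }v.$$

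*Proof.* Regard $x$ as a metric tree. We prove the following statement for each internal vertex $v$ of $y$, working upward and ending with the root.

> $(*)_v$: The subtrees of $x$ and $y$ spanned by $L(v)$ have the same topology, with positive edge lengths. Each proper descendant $a$ of $v$, which is thereby identified with a point of $x$, has $z_a(x)>0$.

First we note what $(*)_v$ implies. For proper descendants $a,b$ of $v$ with disjoint clades, (S2) and the Markov property give
$$M_{ab}(x)=z_a(x)z_b(x)e^{-\ell_x(a,b)}.\tag{4.3}$$
On such pairs in $\mathcal P$, the numbers $\lambda_{ab}=\log(M_{ab}(x)/M_{ab}(y))$ have the form (4.1), with $\zeta_a=\log(z_a(x)/z_a(y))$ and $\delta_{ab}=\ell_x(a,b)-\ell_y(a,b)$. Since $|\lambda_{ab}|\le2\eta$, equations (4.1) and (4.2) give
$$|\zeta_a|\le5\eta,\qquad|\delta_{ab}|\le12\eta,\qquad|\delta_{aa'}|\le18\eta\tag{4.4}$$
for each proper descendant $a$, each such pair $\{a,b\}$, and each child $a'$ of $a$. These constants do not grow during the induction.

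Now let $v$ have children $u,w$, and assume the statement for those that are internal. Call the children of $u$ its *ends*; if $u$ is a leaf, its only end is $u$. Define the ends of $w$ likewise. We claim that
$$\ell_x(a,b)=\ell_y(a,b)+O(\eta)\tag{4.5}$$
whenever $a$ is an end of $u$ and $b$ is an end of $w$.

If $a$ is internal, its children lie in different components of $x\setminus\{a\}$. Choose a child $a'$ whose component does not contain $b$. If $a$ is a leaf, put $a'=a$. Choose $b'$ in the same way. If $a$ and $b$ are internal and coincide in $x$, choose $a'$ and $b'$ in different components.

The points $a',a,b,b'$ then lie in this order on a path of $x$, and the clades of $a'$ and $b'$ lie at or beyond its respective endpoints. Therefore (4.3) holds for $a',b'$. This pair belongs to $\mathcal P$, so (4.4), applied below $u$ and below $w$, proves (4.5).

Suppose that $u$ and $w$ are both internal. Their four ends span a quartet in $y$ whose five edges have length at least $f$. By (4.4) and (4.5), all six distances between the ends change by $O(\eta)$ in $x$. For small $\eta_0$, the ends therefore span the same quartet in $x$, with positive edges.

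The subtree of $x$ spanned by $L(u)$ consists of the segment between the ends of $u$ and of pieces lying beyond those ends. The same holds for $w$. The two subtrees are thus disjoint and joined as in $y$. If one or both children are leaves, the same argument applies to three or two ends.

Finally, apply (4.3) to $u$ and an end $b$ of $w$. Since $M_{ub}(x)>0$ and $z_b(x)>0$, we get $z_u(x)>0$, and similarly $z_w(x)>0$. This proves $(*)_v$. At the root, (4.4) gives the lemma, provided that $18\eta_0\le\min\{f/2,1\}$. ∎

For the rest of this section, let $Z_v$ be the optimal reconstruction under $y$, namely the average of the states $\mathbf e_i$ that maximize $\langle m_v^y,\mathbf e_i\rangle$. Then $M_{uw}(y)=s_us_we^{-\ell_y(u,w)}$, with $s$ computed on $y$. Since $M_{uw}(y)^{-2}\le C(s_u^{-4}+s_w^{-4})$,
$$\sum_{\mathcal P}M_{uw}(y)^{-2}\le CN_1(y),\qquad\sum_{\mathcal P}M_{uw}(y)^{-4}\le CN_2(y)^2.\tag{4.6}$$

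The products $\langle Z_u,Z_w\rangle$ are dependent because clades are nested. We control this dependence by subtracting conditional means. Put $b_v=\langle Z_v,m_v^y\rangle$, and define vectors $U$ and $W$, indexed by $\mathcal P$, by
$$U_{uw}=\langle Z_u,Z_w\rangle-e^{-\ell_y(u,w)}b_ub_w,\qquad W_{uw}=U_{uw}/M_{uw}(y).$$

**Lemma 4.2.** *Suppose that $\Delta(x)\le\eta_0$. Let $\mu$ and $\Sigma$ be the mean and covariance of $W$ under $x$, and put $B_{uw}=e^{-\ell_y(u,w)}\,\mathbb E_xb_u\,\mathbb E_xb_w$.*

(i) *We have $\mu_{uw}=(M_{uw}(x)-B_{uw})/M_{uw}(y)$. Also $q(x)-q(y)=\Gamma\lambda$, where $\lambda_{uw}=\log(M_{uw}(x)/B_{uw})$.*

(ii) *We have $|\mu|^2\ge c_1d(x,y)^2$, and $\mu=0$ when $x=y$.*

(iii) *We have $\operatorname{tr}\Sigma\le C(1+d(x,y)^2)N_1(y)$ and $\|\Sigma\|_F\le C(1+d(x,y)^2)N_2(y)$.*

*Proof.* The variable $b_v$ is a nonnegative function of $\xi_v$, and it equals one at leaves. Its mean is positive because $P_x$ has full support. The formula for $\mu$ follows from (S1). By (4.3), $\lambda$ has the form (4.1) with $\zeta_v=\log(z_v(x)/\mathbb E_xb_v)$. This proves (i).

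For (ii), note that
$$|\mu_{uw}|\ge\tfrac12|1-e^{-\lambda_{uw}}|\ge\tfrac14\min\{|\lambda_{uw}|,1\}.$$
Each coordinate of $\Gamma\lambda$ has modulus at most one by Lemma 4.1. The sparsity of $\Gamma$ therefore gives $|\Gamma\lambda|^2\le C\sum\min\{\lambda_{uw}^2,1\}\le C|\mu|^2$. If $x=y$, then $\mathbb E_xb_v=s_v$ and $\mu=0$.

For (iii), let $b_v^x=\langle Z_v,m_v^x\rangle$, which is also a function of $\xi_v$, and set
$$U'_{uw}=\langle Z_u,Z_w\rangle-e^{-\ell_x(u,w)}b_u^xb_w^x.$$
By (S2), $\mathbb E_x[Z_v\mid\sigma_v,\xi_v]=b_v^x\sigma_v$. With (S1), this gives $\mathbb E_x[U'_{uw}\mid\xi_u,\xi_w]=0$.

Consider pairs $\{u,w\}$ and $\{u',w'\}$ whose most recent common ancestors $v$ and $v'$ are more than seven edges apart. We may assume that $v'$ is not an ancestor of $v$. Then $L(v')$ is contained in $L(u)$, contained in $L(w)$, or disjoint from both. The variable $U'_{u'w'}$ is a function of $\xi_{v'}$. In the first two cases it is therefore a function of $(\xi_u,\xi_w)$. In the third it is independent of $U'_{uw}$, by (S1). In every case the two variables are uncorrelated.

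Each row of $\operatorname{Cov}_x(U')$ thus has a bounded number of nonzero entries, all bounded. Hence this matrix has bounded operator norm. Moreover,
$$|U_{uw}-U'_{uw}|\le|\ell_x(u,w)-\ell_y(u,w)|+|m_u^x-m_u^y|+|m_w^x-m_w^y|,$$
so $\mathbb E_x|U-U'|^2\le Cd(x,y)^2$ by Lemma 3.3. It follows that
$$\Sigma\preceq C\big(1+d(x,y)^2\big)\operatorname{diag}\big(M_{uw}(y)^{-2}\big).$$
Now apply (4.6). ∎

## 5. Optimal tests and confidence balls

### 5.1. Perturbations that are hard to detect

Let $v$ be an internal vertex with children $u,w$. To *slide $v$ by $t$* is to add $t$ to its two child edges and subtract $t$ from its third edge. Put $\kappa_v=1/(I_uI_w)$.

Given a set $\mathcal W$ of pairwise nonadjacent internal vertices of $y$, sizes $t_v\in[0,\varepsilon_0]$, and signs $\omega_v$, let $y_\omega$ be obtained by sliding each $v\in\mathcal W$ by $\omega_vt_v$. The slides affect disjoint edges, so $d(y_\omega,y)^2=3\sum t_v^2$.

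By (2.2) and Lemma 3.2, $\kappa_v\ge cs_v^{-4}$. The leaves contribute at most twice as much as the internal vertices to the sums defining $N_1$ and $N_2$. Taking the internal vertices of either even or odd depth, we can therefore arrange, for a given $j\in\{1,2\}$, that
$$\Big(\sum_{v\in\mathcal W}\kappa_v^j\Big)^{1/j}\ge cN_j(y).\tag{5.1}$$

Random signs are the usual device for testing lower bounds (Ingster and Suslina, 2003). Here the usual product calculation is unavailable, because a slide changes the posteriors at all its ancestors. We instead build the data from the leaves upward and use the noise on each edge to absorb this interaction. The stopping argument at the end is in the spirit of Hellinger-process bounds (Jacod and Shiryaev, 2003).

**Lemma 5.1.** *Let $y\in\mathcal T_{f,g}$.*

(i) *If $y'$ is obtained by sliding one vertex $v$ by $t$, with $|t|\le\varepsilon_0$, then $\mathrm{KL}(P_{y'},P_y)\le Ct^2/\kappa_v$.*

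(ii) *There is a constant $c_*\in(0,1)$ such that, if $\sum t_v^2\le1$ and $\sum(kt_v^2/\kappa_v)^2\le c_*^2$, then the uniform mixture of the laws $P_{y_\omega}^{\otimes k}$ is within total variation distance $1/10$ of $P_y^{\otimes k}$.*

*Proof.* **A sequential construction.** In this proof we label the states by $\mathbb Z_r$. The process starts from a uniform state at taxon $n$ and adds independent noise along each segment.

For each vertex $v$ other than taxon $n$, let $v^-$ be the leaf reached by always descending to the first child. Let $v^+$ be the point at distance $f/4$ from $v$ toward taxon $n$. If $v$ has been slid by $t$, use distance $f/4-t$ instead. Define the *offset* $O_v=\sigma_{v^-}-\sigma_{v^+}\in\mathbb Z_r^k$, with one coordinate per site.

Start with the independent offsets of the leaves $1,\dots,n-1$ and an empty *history*. Process the internal vertices so that children precede parents. At a vertex $v$ with children $u,w$ and slide $t$, do the following.

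1. Add independent noise of length $f/4$ to each coordinate of $(O_u,O_w)$.
2. At each site, add a pair $(\chi_1+\chi_0,\chi_2+\chi_0)$, where $\chi_0,\chi_1,\chi_2$ are independent noises of lengths $f/4-t$, $\ell_y(v,u)-f/2+t$ and $\ell_y(v,w)-f/2+t$. Let $\mathsf N^t$ be the law of this pair.
3. The result is $(\sigma_{u^-}-\sigma_{v^+},\sigma_{w^-}-\sigma_{v^+})$. Append the difference of its two entries to the history, and replace $O_u,O_w$ by its first entry, which is $O_v$.

The *configuration* consists of the history and the current offsets. The history records all differences of leaf states within each processed clade. The observed data can be generated from the final configuration by a kernel that does not depend on the slides. It therefore suffices to compare laws of configurations. Let $\mathbb P$ be the law without slides.

**The effect of one slide.** Just before step $v$, condition on the history and on the current offsets other than $O_u,O_w$. Under $\mathbb P$, the conditional law $\nu$ of $(O_u,O_w)$ is a product over all $2k$ coordinates, because different clades and sites use independent noise. At site $i$, its two factors are within $C|m_u^{(i)}|$ and $C|m_w^{(i)}|$ of the uniform law $\mathsf u$. Here the posterior means are computed on $y$. The number $a_i=|m_u^{(i)}||m_w^{(i)}|\le1$ is a function of the history.

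Let $\alpha_i\otimes\beta_i$ be the law at site $i$ after operation 1, and let $\nu_i^t=(\alpha_i\otimes\beta_i)*\mathsf N^t$. Operation 1 ensures that $\nu_i^0\ge c$. The marginals of $\mathsf N^t$ do not depend on $t$, so
$$\nu_i^t-\nu_i^0=\big[(\alpha_i-\mathsf u)\otimes(\beta_i-\mathsf u)\big]*(\mathsf N^t-\mathsf N^0).$$
Since $\mathsf N^t$ is smooth in $t$, the functions $h_i^{\pm}=\nu_i^{\pm t}/\nu_i^0-1$ satisfy
$$|h_i^\pm|\le C|t|a_i,\qquad|h_i^++h_i^-|\le Ct^2a_i.\tag{5.2}$$
By (S1), $\mathbb Ea_i^2=1/\kappa_v$ under $\mathbb P$. For (i), take $k=1$. The two constructions differ only at step $v$, where the conditional divergence is at most $Ct^2a_1^2$. Taking expectations proves (i).

For (ii), let $t=t_v$ and $A_v=t_v^2\sum_ia_i^2$. Starting from $\nu$, a slide with a random sign produces the likelihood ratio
$$\Lambda=\tfrac12\prod_i(1+h_i^+)+\tfrac12\prod_i(1+h_i^-).$$
Introduce independent uniform signs $\omega_1,\dots,\omega_p$. Expanding $\Lambda^p$ and using $1+z\le e^z$ gives $\mathbb E\Lambda^p\le\mathbb E_\omega e^X$, where
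$$X=\sum_i\ \sum_{J\subset\{1,\dots,p\},\,|J|\ge2}\mathbb E_{\nu_i^0}\prod_{j\in J}h_i^{\omega_j}.$$
By (5.2), $|X|\le CA_v$. Averaging over the signs replaces each factor by $(h_i^++h_i^-)/2$, so $\mathbb E_\omega X\le Ct_v^2A_v$. Hoeffding's lemma yields
$$\log\mathbb E\Lambda^p\le CH_v,\qquad H_v:=A_v^2+t_v^2A_v.$$

Now let the conditional law of $(O_u,O_w)$ be an arbitrary $\mu$. Compare the result of a randomly signed slide applied to $\mu$ with the result of no slide applied to $\nu$. Use Lemma 3.1(i), taking for $\nu'$ the result of the randomly signed slide applied to $\nu$. Then use data processing for operation 2 and Lemma 3.1(ii) for operation 1. The resulting divergence is at most
$$\tfrac p{p-1}e^{-f/4}\,\mathrm{KL}(\mu,\nu)+CH_v\le\mathrm{KL}(\mu,\nu)+CH_v.\tag{5.3}$$
If no slide is made, it is at most $\mathrm{KL}(\mu,\nu)$.

**Stopping.** Let $\mathbb Q$ be the law with all slides made, the signs being drawn independently as needed. Define $\mathbb Q'$ in the same way, except that the slide at $v$ is omitted if the sum of the $H$'s over $\mathcal W$, up to and including $v$, exceeds a constant $\tau$. This decision depends only on the history before step $v$. The chain rule and (5.3), applied at every step, give $\mathrm{KL}(\mathbb Q',\mathbb P)\le C\tau$ for the final configuration.

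Under $\mathbb P$ we have $\mathbb EA_v=kt_v^2/\kappa_v\le c_*$ and $\operatorname{Var}A_v\le t_v^2\,\mathbb EA_v$. Hence $\mathbb E\sum H_v\le c_*^2+2c_*\le3c_*$. The laws $\mathbb Q$ and $\mathbb Q'$ agree outside the event $\mathcal B=\{\sum H_v>\tau\}$. Therefore
$$d_{\rm TV}(\mathbb Q,\mathbb P)\le\mathbb Q'(\mathcal B)+d_{\rm TV}(\mathbb Q',\mathbb P)\le\mathbb P(\mathcal B)+2d_{\rm TV}(\mathbb Q',\mathbb P)\le\frac{3c_*}\tau+C\sqrt\tau.$$
Choose $\tau$ small, and then $c_*$ small. ∎

### 5.2. Sample complexity of confirming the guide tree

If $\bar W_1,\bar W_2$ are independent averages of $k$ vectors with mean $\mu$ and covariance $\Sigma$, then $T=\langle\bar W_1,\bar W_2\rangle$ satisfies
$$\mathbb ET=|\mu|^2,\qquad\operatorname{Var}T\le\frac{2|\mu|^2\|\Sigma\|_F}k+\frac{\|\Sigma\|_F^2}{k^2}.\tag{5.4}$$

**Theorem 5.1.** *For every $x^\circ\in\mathcal T_{f,g}$ and every $0<\varepsilon\le\varepsilon_0$,*
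$$c\,\frac{N_2(x^\circ)}{\varepsilon^2}\le k^*(x^\circ,\varepsilon)\le C\,\frac{N_2(x^\circ)}{\varepsilon^2}.$$

*Proof.* Take $y=x^\circ$. For the upper bound, use three batches of $k\ge KN_2/\varepsilon^2$ sites, where $K$ is a large constant. Estimate each $M_{uw}$ by its average $\hat M_{uw}$ over the first batch, and form $T$ from the other two. Reject if
$$\max_{\mathcal P}\big|\hat M_{uw}/M_{uw}(y)-1\big|>\eta_0/2\qquad\text{or}\qquad T>c_1\varepsilon^2/2.$$

Under any $x\in\mathcal T$, Hoeffding's inequality and (4.6) bound the probability that some $|\hat M_{uw}-M_{uw}(x)|$ exceeds $\eta_0M_{uw}(y)/2$ by
$$\sum_{\mathcal P}2e^{-ckM_{uw}(y)^2}\le\frac C{k^2}\sum_{\mathcal P}M_{uw}(y)^{-4}\le\frac C{K^2}.$$
Outside this event, the first criterion does not reject $y$, and it rejects every $x$ with $\Delta(x)>\eta_0$.

Under $y$, the statistic $T$ has mean zero and standard deviation at most $C\varepsilon^2/K$. If $\Delta(x)\le\eta_0$ and $d=d(x,y)\ge\varepsilon$, Lemma 4.2 gives
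$$|\mu|^2\ge c_1d^2,\qquad\frac{\|\Sigma\|_F}k\le\frac{C(1+d^2)\varepsilon^2}K\le\frac{C|\mu|^2}K.$$
By (5.4) and Chebyshev's inequality, both error probabilities are below $0.05$ for large $K$.

For the lower bound, choose $\mathcal W$ by (5.1) with $j=2$. Put $S=(\sum_{\mathcal W}\kappa_v^2)^{1/2}$ and $t_v=\varepsilon\kappa_v/(\sqrt3S)$. Every $y_\omega$ is at distance $\varepsilon$ from $y$, and
$$\sum_{\mathcal W}(kt_v^2/\kappa_v)^2=\big(k\varepsilon^2/(3S)\big)^2.$$
If $k\le3c_*S/\varepsilon^2$, Lemma 5.1(ii) shows that the two worst-case error probabilities of any test sum to at least $0.9$. ∎

The saving depends on the guide being resolved. At the star tree, the cost is at least linear in $n$ however short the branches are.

**Proposition 5.1.** *Let $n$ be even and let $x^\circ$ be the star with all pendant lengths equal to $g$. Then $k^*(x^\circ,\varepsilon)\ge cn/\varepsilon^2$ for $0<\varepsilon\le\varepsilon_0$.*

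*Proof.* Pair the first half of the taxa with the second half by a uniform bijection. Make each pair a cherry with stem $t$ and pendant lengths $g-t$, where $3nt^2/2=\varepsilon^2$. The resulting tree is at distance $\varepsilon$ from the star.

Reveal the central state. Under the star, the differences between the leaves and the center are independent with a common law $\pi\ge c$. A cherry changes the law of its pair to $(1+\varphi)\,\pi\otimes\pi$, where $\varphi$ has zero marginals and $|\varphi|\le Ct$.

For two bijections, the inner product of the single-site likelihood ratios factors over the cycles of their relative permutation. Since $\varphi$ has zero marginals, a cycle of length $j$ contributes at most $1+(Ct)^{2j}$. The joint factorial moments of the cycle counts of a uniform permutation are bounded by those of independent Poisson variables with means $1/j$. The mixture for $k$ sites therefore satisfies
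$$1+\chi^2\le\exp\sum_{j\ge1}\frac{e^{k(Ct)^{2j}}-1}j.$$
The right side tends to one as $kt^2\to0$. ∎

### 5.3. The optimal radius

**Theorem 5.2.** *There is a constant $c_0$ such that the following hold for $k\ge n^{c_0}$.*

(i) *For every guide $x^\circ\in\mathcal T$ there is an honest confidence ball such that, under each $x\in\mathcal T_{f,g}$, with probability at least $0.95$,*
$$R^2\le C\Big(\frac{N_2(x)}k+\min\Big\{d(x,x^\circ)^2,\frac{N_1(x)}k\Big\}\Big).$$

(ii) *Let $x^\circ\in\mathcal T_{f,g}$ and $\rho\ge0$. For every honest confidence ball there is a tree $x\in\mathcal T_{f/2,2g}$, with $d(x,x^\circ)\le\rho$ and $N_j(x)\asymp N_j(x^\circ)$ for $j=1,2$, under which, with probability at least $1/5$,*
$$R^2\ge c\Big(\frac{N_2(x^\circ)}k+\min\Big\{\rho^2,\frac{N_1(x^\circ)}k\Big\}\Big).$$

*Proof.* (i) After changing constants, we may use three batches of $k$ sites. With the first, select $y\in\mathcal T_{f,g}$ whose leaf correlations $e^{-\ell_y(a,b)}$ are all within $k^{-1/3}$ of their empirical values. If there is no such tree, set $R=\infty$.

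With probability at least $0.99$, all empirical correlations are within $k^{-1/3}$ of the true ones. Condition on a first batch for which this holds. Then $y$ exists whenever $x\in\mathcal T_{f,g}$.

Suppose that $y$ exists, with $x\in\mathcal T$ arbitrary. Apply Lemma 4.1 with $Z_v$ equal to the state of a nearest leaf below $v$. The numbers $M_{uw}(y)$ are then leaf correlations of size at least $n^{-C}$. For large $c_0$, it follows that $x$ has the topology of $y$ and
$$\|q(x)-q(y)\|_1\le n^Ck^{-1/3}\le1.$$
By (2.2) and (2.3), $N_j(x)\asymp N_j(y)$.

Now use the optimal reconstructions under $y$. By (2.1), both $M_{uw}(x)/M_{uw}(y)$ and $B_{uw}/M_{uw}(y)$ equal $1+O(n^Ck^{-1/3})$. Lemma 4.2 applies and gives $\mu_{uw}=\lambda_{uw}+O(n^Ck^{-2/3})$. For large $c_0$, the single-site statistic $\psi=q(y)+\Gamma W$ therefore satisfies
$$|\mathbb E_x\psi-q(x)|\le k^{-1/2},\qquad\operatorname{tr}\operatorname{Cov}_x\psi\le CN_1(y),\qquad\|\operatorname{Cov}_x\psi\|_F\le CN_2(y).$$
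Let $\bar\psi_1,\bar\psi_2$ be its averages over the remaining batches.

Our first ball is centered at the tree with the topology of $y$ and branch lengths $\max\{\bar\psi_1,0\}$. By Markov's inequality, a squared radius of $CN_1(y)/k$ covers $x$ with probability at least $0.99$.

If $x^\circ$ lies in the closed orthant of $y$, we form a second ball centered at $x^\circ$, following the Euclidean method of estimating the squared distance. Put
$$T=\langle\bar\psi_1-q(x^\circ),\bar\psi_2-q(x^\circ)\rangle,\qquad D=|\mathbb E_x\psi-q(x^\circ)|.$$
Then $|D-d(x,x^\circ)|\le k^{-1/2}$. By (5.4), with probability at least $0.99$ we have $|T-D^2|\le D^2/2+CN_2(y)/k$. On this event, for a sufficiently large constant $C'$,
$$d(x,x^\circ)^2\le4\max\{T,0\}+C'N_2(y)/k\le C\big(d(x,x^\circ)^2+N_2(y)/k\big).$$
Take the middle expression as the squared radius, and report the ball with the smaller radius.

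If $x^\circ$ is outside that orthant, report the first ball. For $x\in\mathcal T_{f,g}$ we then have $d(x,x^\circ)^2\ge f^2\ge N_1(x)/k$, so the claimed bound still holds. The total failure probability is at most $0.03$.

(ii) It suffices to obtain each of the two terms separately. For the first, let $\varepsilon^2=cN_2(x^\circ)/k$, which is at most $\varepsilon_0^2$. Consider the event that the ball contains a tree at distance at least $\varepsilon$ from $x^\circ$. By honesty, it has probability at least $0.95$ under the mixture used in Theorem 5.1. It therefore has probability at least $0.85$ under $x^\circ$. The ball also covers $x^\circ$ with probability at least $0.95$. Hence $R\ge\varepsilon/2$ with probability at least $0.8$ under $x=x^\circ$.

For the second term, assume $\rho>0$ and use Assouad's method. Put $y=x^\circ$, choose $\mathcal W$ by (5.1) with $j=1$, and set
$$S=\sum_{\mathcal W}\kappa_v,\qquad t_v^2=\kappa_v\min\{\rho^2/(3S),\,c/k\}.$$
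Each $y_\omega$ is within $\rho$ of $y$. Since $\sum t_v\le n^Ck^{-1/2}$, its values of $s_v$ and $\kappa_v$ are comparable to those of $y$. Apply Lemma 5.1(i), with $f/2,2g$ in place of $f,g$, and Pinsker's inequality. For small $c$, changing one sign changes the law of the data by at most $0.1$ in total variation.

Let $y_{\hat\omega}$ be a member of the family nearest to the center $\hat x$. Then
$$4d(\hat x,y_\omega)^2\ge d(y_{\hat\omega},y_\omega)^2=12\sum t_v^2\,\mathbf 1\{\hat\omega_v\ne\omega_v\}.$$
For uniform $\omega$, each indicator has mean at least $0.45$. The last sum is thus at least a quarter of its maximum with probability greater than $1/4$. By honesty, for some $\omega$ we have $R^2\ge\frac34\sum t_v^2$ with probability at least $1/5$. Together with (5.1), this is the required bound. ∎

Part (ii) applies to every choice of center, including the regularized maximum likelihood estimator.

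## 6. Special case: Jukes–Cantor model

We now evaluate $N_1$ and $N_2$ in the worst case. The argument covers $r=2,3,4$. Recall that $\gamma=g/g_{\rm KS}-1$, so that $2e^{-2g}=2^{-\gamma}$.

**Lemma 6.1.**

(i) *If $\gamma>0$, then $I_v\ge c|L(v)|^{-\gamma}$ on $\mathcal T_{f,g}$.*

(ii) *Let $r\le4$ and $\gamma\ge1/4$. If the subtree below $v$ is complete binary with all lengths $g$, then $I_v\le C|L(v)|^{-\gamma}$.*

*Proof.* (i) Put $h_v=1/I_v$ and $K=1/(2^\gamma-1)$. If $v$ has children $u,w$, then (3.1) gives $h_v\le1+2^\gamma\sqrt{h_uh_w}$. Hence
$$h_v+K\le2^\gamma\big(\sqrt{h_uh_w}+K\big)\le2^\gamma\sqrt{(h_u+K)(h_w+K)}.$$
Since $2\sqrt{|L(u)||L(w)|}\le|L(v)|$, induction gives $h_v+K\le(1+K)|L(v)|^\gamma$.

(ii) Put $\theta=e^{-g}\le2^{-5/8}<0.65$. For $m$ in the interior of the simplex, let
$$t_i=(r-1)\langle m,\mathbf e_i\rangle\in(-1,3],\qquad\phi(t)=t\log(1+t),\qquad J(m)=\frac1r\sum_i\phi(t_i).$$
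Thus $J$ is the symmetrized relative entropy between the posterior and the uniform law. The recursion of Formentin and Külske (2009, Proposition 3.3) states, in this notation, that
$$\mathbb EJ(m_v)=\mathbb EJ(\theta m_u)+\mathbb EJ(\theta m_w).$$

For $t<0$, concavity of the logarithm gives $\phi(\theta t)\le\theta^2\phi(t)\le0.4225\,\phi(t)$. For $0\le t\le3$ we have $1+\theta t\le(1+t)^{0.8}$, because the right side is concave and the inequality holds at both endpoints. Hence $\phi(\theta t)\le0.52\,\phi(t)$ on that interval.

Let $A$ be the sum of the positive $t_i$. There are at most three negative $t_i$, and they sum to $-A$. Since $\phi(t)\le t^2$ for $t>0$ and $\phi(t)\ge t^2$ for $t<0$,
$$\sum_{t_i>0}\phi(t_i)\le A^2,\qquad\sum_{t_i<0}\phi(t_i)\ge A^2/3.$$
The negative coordinates thus contribute at least a quarter of $J(m)$, and
$$J(\theta m)\le\big(\tfrac34\cdot0.52+\tfrac14\cdot0.4225\big)J(m)\le0.496\,J(m).$$

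Let $I^{(j)}$ be the value of $I_v$ at height $j$. The quantity $\mathbb EJ(m_v)$ is finite at height one, and $J(m)\ge c|m|^2$. Therefore $I^{(j)}\le C(0.992)^j$. By (3.1),
$$I^{(j+1)}\le2^{-\gamma}I^{(j)}\big(1+CI^{(j)}\big).$$
The product of the last factors converges, so $I^{(j)}\le C2^{-\gamma j}$. ∎

**Theorem 6.1.** *For $r\le4$, and in particular under the Jukes–Cantor model,*
$$\max_{\mathcal T_{f,g}}N_2\asymp\begin{cases}\sqrt n,&g<\frac54g_{\rm KS},\\ \sqrt{n\log n},&g=\frac54g_{\rm KS},\\ n^{2\gamma},&g>\frac54g_{\rm KS},\end{cases}\qquad\quad\max_{\mathcal T_{f,g}}N_1\asymp\begin{cases}n,&g<\frac32g_{\rm KS},\\ n\log n,&g=\frac32g_{\rm KS},\\ n^{2\gamma},&g>\frac32g_{\rm KS}.\end{cases}$$
*A single tree attains both orders.*

*Proof.* For the upper bounds we may assume $\gamma>0$; otherwise enlarge $g$ until $\gamma=1/8$. Let $n_v$ be the size of the smaller child clade of an internal vertex $v$. By (2.2) and Lemmas 3.2 and 6.1(i), $s_v^{-2}\le Cn_v^\gamma$.

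At most $n/t$ vertices have $n_v\ge t$. Indeed, these are branch points of the subtree formed by clades of size at least $t$, and the tips of that subtree have disjoint clades. Grouping the values of $n_v$ dyadically gives, for $a=2,4$,
$$\sum_vs_v^{-2a}\le Cn\sum_{0\le j\le\log_2n}2^{(a\gamma-1)j}.\tag{6.1}$$
The left side is $N_1$ for $a=2$ and $N_2^2$ for $a=4$. This proves the upper bounds.

If $a\gamma<1$, every tree attains the order in (6.1), since $s_v\le1$. Otherwise $\gamma\ge1/4$. Take a tree with all lengths $g$ that has a complete binary clade on $2^H\ge n/2$ taxa. This clade has $2^{H-j}$ vertices at height $j$, each with $s_v^{-2}\ge c2^{\gamma j}$ by Lemmas 3.2 and 6.1(ii). Their contribution matches (6.1). ∎

In expected substitutions per site under the Jukes–Cantor model, $g_{\rm KS}$ is about $0.260$. The two transitions occur at about $0.325$ and $0.390$.

## 7. Discussion

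The transitions have a simple interpretation. In a balanced tree with long branches, there are about $n2^{-j}$ edges at height $j$, and the squared error for each has order $2^{2\gamma j}/k$. Estimation pays the sum of these errors, while confirming a guide pays their Euclidean norm. The few deepest edges dominate the norm once $\gamma>1/4$, and they dominate the sum once $\gamma>1/2$. From then on, checking the guide costs as much as estimating the tree.

Dinh et al. (2016) bound the squared BHV error of the regularized estimator by $n^{O(1)}k^{-1/4}\log k$ under the Jukes–Cantor model, with an exponent that grows with $g$. Theorem 5.2 gives a radius that is computed from the data and has the optimal dependence on $k$, on the tree, and on the accuracy of the guide. Clancy, Lyu and Roch (2025) obtain Euclidean error $O(\sqrt{n/k}\,\log n)$ for two states, a known topology, and sufficiently short branches. For polynomially long sequences, our results give $O(\sqrt{n/k})$ with unknown topology for all $g<\frac32g_{\rm KS}$, and show that this range cannot be extended when $r\le4$. The confidence sets of Willis (2019) concern a different problem, the Fréchet mean of a sample of trees.

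On the testing side, the order $\sqrt n/\varepsilon^2$ is known for fully observed product distributions (Canonne et al., 2017; Daskalakis and Pan, 2017). For two-state latent trees, Kandiros et al. (2023) give an efficient identity test in total variation using $O(n^{10}D^2\varepsilon^{-2}\log n)$ sites, where $D$ is the diameter, with no restriction on branch lengths. Theorem 5.1 also gives a test in total variation for guides in $\mathcal T_{f,g}$. Indeed, summing KL divergences over the edges shows that $d_{\rm TV}(P_x,P_{x^\circ})\le Cd(x,x^\circ)$ when $d(x,x^\circ)\le f/2$, and the inequality is trivial otherwise. Thus $O(\sqrt n/\varepsilon^2)$ sites suffice for that problem when $g<\frac54g_{\rm KS}$.

Three limitations remain. Theorem 5.1 has no side condition on the sequence length, but Theorem 5.2 requires $k\ge n^{c_0}$, and we have not optimized $c_0$. For confirming an unresolved guide we have only the lower bound of Proposition 5.1. Finally, both the covariance bound and the lower bound use the symmetry of the substitution model, so general reversible models would need further arguments.
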